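# MINIMAX THEOREMS AND ANALYTICALLY COUPLED DIRECTIONS OF RECESSION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A non-empty convex set in $R^m$ is said to be *without asymptotes* if its image under every linear mapping is closed (cf. Klee [7]). Compact convex sets, polyhedra, and sums of the two have this property. Inner products are written $(\cdot,\cdot)$, and $\operatorname{ri}$ and $\operatorname{cl}$ denote relative interior and closure.

We call $\{A,B,K\}$ a *global saddle-element* if $A\subseteq R^m$ and $B\subseteq R^n$ are convex sets without asymptotes, and $K$ is a real-valued function on $R^m\times R^n$ such that $K(\cdot,y)$ is concave on $R^m$ for each $y\in B$ and $K(x,\cdot)$ is convex on $R^n$ for each $x\in A$. Its lower and upper saddle-values are

$$\alpha=\alpha(A,B)=\sup_{x\in A}\inf_{y\in B}K(x,y),\qquad \beta=\beta(A,B)=\inf_{y\in B}\sup_{x\in A}K(x,y).$$

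Rockafellar [12, Theorem 8] proved, for all closed saddle-elements, that $\alpha=\beta$ under either of two conditions: (I) the functions $K(\cdot,y)$, $y\in\operatorname{ri}B$, have no common direction of recession in $A$; (II) the functions $K(x,\cdot)$, $x\in\operatorname{ri}A$, have none in $B$. Our subject is the case where both conditions fail. We shall see that it is then enough to control the way in which the two families of directions are coupled.

Let $S\subseteq R^m$ and $T\subseteq R^n$ be subspaces, to be thought of as containing the offending directions. A function is *$S$-invariant* if it is unchanged by translations in $S$. Our condition on the coupling is the following.

(III) On $(A+S)\times(B+T)$ there is a decomposition into real-valued functions

$$K(x,y)=P(x,y)+Q(x,y)+(f(x),g(y))+E(x,y),\tag{1.1}$$

where $P$ is $S$-invariant in $x$, $Q$ is $T$-invariant in $y$, and $E$ is bounded. The mappings $f:R^m\to R^r$ and $g:R^n\to R^r$, for some $r\ge0$, are continuous, and they are real-analytic on every line parallel to $S$ and to $T$, respectively.

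No smoothness is asked of $P$, $Q$ or $E$, and the separate terms need not be concave-convex. If $S=\{0\}$ or $T=\{0\}$, every $K$ satisfies (III). We put

$$\Delta(E)=\sup\Big\{\lim_j\lim_iE(x_i,y_j)-\lim_i\lim_jE(x_i,y_j)\Big\},$$

the supremum being over all sequences $x_i\in A$, $y_j\in B$ for which the limits exist.

The main result is this. *If a global saddle-element satisfies* (I) *modulo $S$,* (II) *modulo $T$, and* (III), *then*

$$0\le\beta-\alpha\le\Delta(E)\le\sup E-\inf E.\tag{1.2}$$

*In particular, it has a saddle-value when $E=0$.* The conditions modulo $S$ and $T$ are defined in § 2. They are (I) and (II) when the subspaces are zero. When the subspaces are $R^m$ and $R^n$, they say only that $\beta<+\infty$ and $\alpha>-\infty$.

Sections 2 and 3 contain lemmas, and § 4 proves (1.2) for sets which are bounded modulo $S$ and $T$. The general theorem is in § 5. There we compare it with earlier work and show that it contains Rockafellar's theorem for all closed saddle-elements. We also show that the two upper bounds in (1.2) can be attained with $\beta>\alpha$.

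## 2. Convex sets without asymptotes.

We use these facts from [13, Theorems 7.4, 7.5, 8.7 and Corollary 8.6.1]. The upper semi-continuous hull of a proper concave function is proper and concave. Its value at any point is the limit of the function along a segment issuing from a relative interior point of the effective domain. The non-empty upper level sets of a closed proper concave function all have the same recession cone, whose non-zero vectors are the *directions of recession* of the function. If such a function is finite and constant on one line, it is constant on every parallel line.

Throughout, $\pi$ and $\rho$ are the orthogonal projections onto $S^\perp$ and $T^\perp$, and

$$A_z=\{x\in A\mid \pi x=z\},\qquad B_w=\{y\in B\mid\rho y=w\}.$$

We say $A$ is *bounded modulo $S$* if $\pi A$ is bounded.

**Lemma 1.** *Let $A$ be a convex set without asymptotes, and let $S$ be any subspace.*

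(a) *If $Z$ is a compact convex set meeting $\pi A$, then $A\cap\pi^{-1}Z$ is without asymptotes.*

(b) *If $h$ is a finite concave function on $R^m$, then $h^S(z)=\sup\{h(x)\mid x\in A_z\}$ is concave and upper semi-continuous on $\pi A$. It is either finite throughout $\pi A$ or identically $+\infty$ there.*

**Proof.** For linear $\Lambda$, the set $\{\langle\Lambda x,\pi x\rangle\mid x\in A,\ \pi x\in Z\}$ is closed. Since $Z$ is compact, so is its projection on the first factor. This proves (a).

In (b), concavity is immediate. For semi-continuity we prove, by induction on $m$, that $x_k\in A$, $\pi x_k\to z$ and $h(x_k)\ge\gamma$ imply $h^S(z)\ge\gamma$. This is clear if $x_k$ has a cluster point, and in particular if $m=0$. Otherwise we may assume $|x_k|\to\infty$ and $x_k/|x_k|\to d\in S$. For any $x$ and $\lambda>0$,

$$x+\lambda d=\lim_k\,[(1-\theta_k)x+\theta_kx_k],\qquad\theta_k=\lambda/|x_k|.$$

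Hence $h(x+\lambda d)\ge h(x)$, and $x+\lambda d\in A$ if $x\in A$.

The function $h'(x)=\lim_{\lambda\to\infty}h(x+\lambda d)$ is concave, is constant on lines parallel to $d$, and majorizes $h$. It is therefore everywhere finite or everywhere $+\infty$. Let $\sigma$ be the orthogonal projection onto $d^\perp$. Then

$$h^S(z)=\sup\{h'(x')\mid x'\in\sigma A,\ \pi x'=z\},$$

and the set on the right is non-empty because $\pi A$ is closed. If $h'\equiv+\infty$ we are done. If not, we apply the induction hypothesis in $d^\perp$ to $\sigma A$, $h'$ and $\sigma x_k$.

Finally, if $h^S(z_1)=+\infty$ and $z\in\pi A$, then $h^S=+\infty$ on $[z_1,z[$ by concavity, and at $z$ by semi-continuity. ∎

For a global saddle-element, let $K^S(z,y)=\sup\{K(x,y)\mid x\in A_z\}$ for $z\in S^\perp$ and $y\in B$. Let $B^S$ be the set of $y\in B$ for which $K^S(\cdot,y)$ is finite on $\pi A$. For such $y$, this function is closed, proper and concave by Lemma 1. Condition (I) modulo $S$ is:

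(I$_S$) $B^S\ne\emptyset$, and the functions $K^S(\cdot,y)$, $y\in B^S$, have no common direction of recession.

Condition (II$_T$) is the corresponding requirement on the convex functions $w\mapsto\inf\{K(x,y)\mid y\in B_w\}$, $x\in A$. Note that (I$_S$) holds whenever $A$ is bounded modulo $S$ and $\beta<+\infty$.

**Lemma 2.** *Let $\{A,B,K\}$ be a global saddle-element.*

(a) *There is a sequence $x_i\in A$ with $\liminf_iK(x_i,y)\ge\beta$ for all $y\in B$.*

(b) *If* (I$_S$) *holds, then $\beta(A_z,B)=\beta<+\infty$ for some $z\in\pi A$. The sequence in* (a) *may then be taken in $A_z$.*

**Proof.** We may suppose $\beta>-\infty$. A finite concave-convex function on a product of convex sets has a saddle-value if the second set is compact and the function is lower semi-continuous in the second argument [5]. Thus for $B^i=\{y\in B\mid |y|\le i\}$ and $i$ large, $\alpha(A,B^i)=\beta(A,B^i)\ge\beta$. This gives (a).

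Under (I$_S$), compactness of the unit sphere gives $b_1,\dots,b_k\in B^S$ such that the functions $K^S(\cdot,b_l)$ have no common direction of recession. These functions are bounded below on the sequence $\pi x_i$, which is therefore bounded. By Lemma 1, a cluster point $z$ satisfies $K^S(z,y)\ge\beta$ for all $y\in B$. Hence $\beta(A_z,B)=\beta\le K^S(z,b_1)<+\infty$. The last assertion is (a) applied to $\{A_z,B,K\}$. ∎

Each statement has a counterpart, obtained by interchanging the variables and replacing $K$ by $-K$. We use these counterparts freely.

## 3. Analytic penalty functions.

Analyticity enters only through the next lemma. It adapts an idea which Rockafellar [14] and Kummer [8] used for the constraints of a convex program.

**Lemma 3.** *Let $A$ be without asymptotes and bounded modulo $S$. Let $\Psi:A+S\to[-\infty,+\infty[$ be concave and of the form $c+\varphi$, where $c$ is $S$-invariant and $\varphi:R^m\to R$ is continuous and analytic on every line parallel to $S$. Suppose that $\Psi\le0$ on $A$ and that $\Psi(x_0)=0$ for some $x_0\in A$.*

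*Then there are a subspace $M\subseteq S$ and a convex set $A'\subseteq A$, without asymptotes, bounded modulo $M$ and containing $x_0$, such that:*

(a) *$\varphi$ is $M$-invariant on $A'+M$;*

(b) *if $h$ is a finite concave function on $R^m$ and $\sup_{A'}h<\gamma<+\infty$, then $h+N\Psi\le\gamma$ on $A$ for some $N>0$.*

**Proof.** Extend $\Psi$ and $c$ by $-\infty$, and let $\bar\Psi$ and $\bar c$ be their upper semi-continuous hulls. Then $\bar\Psi=\bar c+\varphi$, and $\bar c$ is $S$-invariant. The set $\operatorname{ri}(\operatorname{dom}\Psi)$ lies in $A+S$ and is invariant under $S$, so it meets $A$. Computing $\bar\Psi$ along segments from a common point, we get $\bar\Psi\le0$ on $A$. Also $\bar\Psi(x_0)=0$.

Let $M$ be the largest subspace under which $\bar\Psi$ is invariant. Then $M\subseteq S$, because $\pi A$ is bounded. Let $\sigma$ be the orthogonal projection onto $M^\perp$. The set

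$$Z=\{z\in\sigma A\mid\bar\Psi(z)\ge0\}$$

is closed and convex, it contains $\sigma x_0$, and $\bar\Psi$ vanishes on it.

Suppose $Z$ contained a half-line with direction $d\ne0$. Then $d\in S$, so $\bar\Psi$ would be analytic on the whole line, and hence zero on it. This would give $d\in M$, whereas $d\in M^\perp$. Thus $Z$ is compact. Put $A'=A\cap\sigma^{-1}Z$, which is without asymptotes by Lemma 1. On $A'+M$ we have $\varphi=-\bar c$, whence (a).

If (b) failed, there would be $x_N\in A$, $N=1,2,\dots$, with $\varepsilon_N=-\Psi(x_N)$ finite and $h(x_N)>\gamma+N\varepsilon_N$. Set

$$\theta_N=1/\max\{1,\sqrt N\varepsilon_N\},\qquad x_N'=(1-\theta_N)x_0+\theta_Nx_N\in A.$$

Then $\bar\Psi(\sigma x'_N)\ge\Psi(x_N')\ge-1/\sqrt N$. If $\theta_N=1$, we have $h(x_N')>\gamma$. If $\theta_N<1$, we have $h(x_N')\ge\min\{h(x_0),\gamma\}+\sqrt N$. So $h(x'_N)\ge\gamma$ for all large $N$.

The set $\{z\in\sigma A\mid\bar\Psi(z)\ge-1\}$ has the same recession cone as $Z$ and is therefore compact. Hence $\sigma x_N'$ has a cluster point, which must lie in $Z$. Lemma 1(b), for the subspace $M$, now gives $\sup_{A'}h\ge\gamma$, a contradiction. ∎

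**Remark.** Suppose (III) holds and $\varphi=(f,q)$ for a unit vector $q\in R^r$. By (a), the term $(f(x),q)(g(y),q)$ is $M$-invariant in $x$ on $A'+M$, so it can be moved from $(f(x),g(y))$ into $P$. Hence $\{A',B,K\}$ satisfies (III) for $M$ and $T$, with the same $E$ and with $r-1$ in place of $r$.

## 4. Saddle-elements bounded modulo subspaces.

**Theorem 1.** *Let $\{A,B,K\}$ be a global saddle-element satisfying* (III), *with $A$ bounded modulo $S$ and $B$ bounded modulo $T$. If $\alpha>-\infty$ and $\beta<+\infty$, then $\beta-\alpha\le\Delta(E)$.*

The repeated passage to zero sets in the proof is akin to the facial reduction of Borwein and Wolkowicz [3]. The alternating choice of points in Step 4 is the usual device in theorems on double limits [6], [4].

**Proof.** We use induction on $r$. The cases below which call on the induction hypothesis cannot arise when $r=0$. Let $\omega=\sup E-\inf E$, so that $\Delta(E)\le\omega$. Choose $x_0\in A$, $y_0\in B$ and $\mu>0$ with

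$$K(x_0,y)\ge-\mu\quad(y\in B),\qquad K(x,y_0)\le\mu\quad(x\in A).\tag{4.1}$$

The saddle-values remain finite if $A$ and $B$ are replaced by subsets containing $x_0$ and $y_0$.

*Step 1. If $B\subseteq y_0+T$, then $\beta-\alpha\le2\omega$.*

In this case $Q(x,y)=a(x)$ does not depend on $y$. Put $G(y)=1+|g(y)|$ and fix $\varepsilon>0$. We prove two assertions.

(A) There is a constant $H$ such that, whenever $x\in A$, $\gamma\in R$, $\delta>0$ and $K(x,\cdot)\ge\gamma-\delta G$ on $B$, one has $\gamma\le\alpha+\omega+\varepsilon+\delta H$.

(B) For each $\delta>0$ there is an $x\in A$ with $K(x,\cdot)\ge\beta-\omega-\varepsilon-\delta G$ on $B$.

Step 1 follows from these on letting $\delta\to0$ and then $\varepsilon\to0$.

To prove (A), take $y_j\in B$ with $\limsup_jK(x,y_j)\le\alpha$ for all $x\in A$ (Lemma 2). If $G(y_j)$ has a bounded subsequence, its bound serves as $H$. Otherwise we may assume that $G(y_j)\to\infty$ and that $g(y_j)/G(y_j)$ tends to a unit vector $q$. For $x\in A+S$ define

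$$\Psi(x)=\liminf_j\frac{K(x,y_j)}{G(y_j)}=\liminf_j\frac{P(x,y_j)}{G(y_j)}+(f(x),q).$$

We have $\Psi\le0$ on $A$, and $\Psi(x_0)=0$ by (4.1). The second expression then shows that $\Psi<+\infty$ on $A+S$, and the first shows that $\Psi$ is concave.

Let $A'$ be given by Lemma 3. By the Remark and the induction hypothesis,

$$\beta(A',B)\le\alpha(A',B)+\omega\le\alpha+\omega.$$

So some $\bar y\in B$ has $\sup_{A'}K(\cdot,\bar y)<\alpha+\omega+\varepsilon$. By Lemma 3(b), for some $N>0$,

$$K(\cdot,\bar y)+N\Psi\le\alpha+\omega+\varepsilon\quad\text{on }A.$$

A point $x$ as in (A) satisfies $\Psi(x)\ge-\delta$ and $K(x,\bar y)\ge\gamma-\delta G(\bar y)$. Thus (A) holds with $H=G(\bar y)+N$.

To prove (B), use Lemma 2 to choose $x_1,x_2,\dots$, all in one set $A_z$, with $\liminf_iK(x_i,y)\ge\beta$ on $B$. Then $P(x_i,y)=P(x_1,y)$ for all $i\ge1$.

Suppose first that $K(x_i,y)$ is bounded in $i$ for each $y\in B$. The functions $v_i=a(x_i)+(f(x_i),g)$ are then pointwise bounded on $B$. They lie in the finite-dimensional space of functions on $B$ spanned by $1$ and the components of $g$. A subsequence therefore converges to some $v$ in the norm $\|v\|=\sup_B|v|/G$. We have $v+P(x_1,\cdot)+\sup E\ge\beta$ on $B$. Far out in the subsequence, consequently,

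$$K(x_i,\cdot)\ge v-\delta G+P(x_1,\cdot)+\inf E\ge\beta-\omega-\delta G,$$

which gives (B).

In the remaining case we may assume $K(x_i,y^*)\to+\infty$ for some $y^*\in B$. We first transfer this behaviour to the coset $x_0+S$. Choose $\theta_i\in\,]0,1[$ with $\theta_i\to0$ and $\theta_iK(x_i,y^*)\to+\infty$, and let $x_i'=(1-\theta_i)x_0+\theta_ix_i$. Then

$$\pi x_i'\to\pi x_0,\qquad K(x_i',y^*)\to+\infty,\qquad\liminf_iK(x_i',y)\ge-\mu\quad(y\in B).$$

Let $b_1=y_0,b_2,b_3,\dots$ be dense in $B$. Apply Lemma 1(b) to the finite concave function

$$h_k(x)=\min\{K(x,b_1)+\mu,\ \dots,\ K(x,b_k)+\mu,\ K(x,y^*)-k\}.$$

We obtain $u_k\in A\cap(x_0+S)$ with $h_k(u_k)>-1$. In particular $K(u_k,y_0)$ is bounded, in view of (4.1). It follows from (1.1) that

$$K(u_k,y)=K(x_0,y)+\big(f(u_k)-f(x_0),\,g(y)-g(y_0)\big)+e_k(y),\tag{4.2}$$

where $e_k(y)$ is bounded uniformly in $k$ and $y\in B+T$.

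Taking $y=y^*$, we see that $\lambda_k=|f(u_k)|\to\infty$. We may assume that $f(u_k)/\lambda_k$ tends to a unit vector $p$. Then

$$\Phi(y)=\lim_kK(u_k,y)/\lambda_k=(p,\,g(y)-g(y_0))$$

is convex and continuous on $B+T$ and vanishes at $y_0$. It is non-negative at every $b_l$, and hence on $B$. By (4.1) and (4.2) there are positive numbers $\eta_k\to0$ with

$$K(u_k,\cdot)/\lambda_k\ge\Phi-\eta_kG\quad\text{on }B.\tag{4.3}$$

Apply Lemma 3 to $-\Phi$, obtaining $B'\subseteq B$. By the Remark and the induction hypothesis, $\alpha(A,B')\ge\beta(A,B')-\omega\ge\beta-\omega$. Lemma 3(b) therefore gives $\bar x\in A$ and $N>0$ with

$$K(\bar x,\cdot)+N\Phi\ge\beta-\omega-\varepsilon\quad\text{on }B.$$

Let $\kappa_k=N/\lambda_k$ and $x=(\bar x+\kappa_ku_k)/(1+\kappa_k)\in A$. Concavity and (4.3) yield

$$(1+\kappa_k)K(x,\cdot)\ge\beta-\omega-\varepsilon-N\eta_kG\quad\text{on }B.$$

Since $G\ge1$, this proves (B) when $k$ is large.

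*Step 2. Suppose $B\subseteq y_0+T$. Let $h\le0$ be a finite concave function on $R^m$, and let $\gamma\in R$. Assume that some sequence $\xi_k\in A$ has $h(\xi_k)=0$ for large $k$ and $\liminf_kK(\xi_k,y)\ge\gamma$ for all $y\in B$. Then for each $\eta>0$ there is an $x\in A$ with*

$$h(x)>-\eta,\qquad K(x,\cdot)>\gamma-2\omega-1\quad\text{on }B.\tag{4.4}$$

For $N>0$, the element $\{A,B,K+Nh\}$ satisfies the hypotheses of Step 1 with the same $r$ and $E$, since $Nh$ can be included in $Q$. Its upper saddle-value is at least $\gamma$. Hence some $x\in A$ has $K(x,\cdot)+Nh(x)>\gamma-2\omega-1$ on $B$. At $y_0$ this gives $Nh(x)>\gamma-2\omega-1-\mu$. For large $N$ we get (4.4).

*Step 3. It suffices to prove the theorem when $A$ lies in a coset of $S$ and $B$ in a coset of $T$.*

Let $X$ be the non-empty convex set of $x\in A$ for which $K(x,\cdot)$ is bounded below on $B$. Choose $z^*$ with $\beta(A_{z^*},B)=\beta$. Apply Step 2 to $\{A,B_{\rho y_0},K\}$, with $h(x)=-|\pi x-z^*|$, $\gamma=\beta$, and the sequence of Lemma 2(b).

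We obtain points $x\in A$, with $\pi x$ arbitrarily near $z^*$, for which $K(x,\cdot)$ is bounded below on $B_{\rho y_0}$. For such an $x$, Lemma 1(b) shows that $w\mapsto\inf_{B_w}K(x,\cdot)$ is finite and lower semi-continuous on the compact set $\rho B$. Thus $x\in X$, and so $z^*\in\operatorname{cl}(\pi X)$.

Take $\bar z\in\operatorname{ri}(\pi X)$. For $0<\lambda<1$, the point $z=\lambda\bar z+(1-\lambda)z^*$ lies in $\pi X$, and by concavity

$$\beta(A_z,B)\ge\lambda\beta(A_{\bar z},B)+(1-\lambda)\beta.$$

Here $\beta(A_{\bar z},B)$ is finite, because $\bar z\in\pi X$. Given $\varepsilon>0$, we can therefore find $z$, and by symmetry $w$, with

$$\alpha(A_z,B)>-\infty,\quad\beta(A_z,B)\ge\beta-\varepsilon,\qquad\beta(A,B_w)<+\infty,\quad\alpha(A,B_w)\le\alpha+\varepsilon.$$

The element $\{A_z,B_w,K\}$ then has finite saddle-values which differ by at least $\beta-\alpha-2\varepsilon$. This proves Step 3.

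*Step 4. The case $A\subseteq x_0+S$, $B\subseteq y_0+T$.*

We choose new points $x_1,y_1,x_2,y_2,\dots$ in turn. To get $x_i$, apply Step 2 with the sequence of Lemma 2(a), $\gamma=\beta$, $\eta=1/i$, and $h$ the minimum of $0$ and the functions $K(\cdot,y_j)-\beta+1/i$, $1\le j<i$. To get $y_j$, apply the counterpart of Step 2. The result is

$$\begin{aligned}K(x_i,y_j)&>\beta-2/i\quad(j<i),&\qquad K(x_i,\cdot)&>\beta-2\omega-1\ \text{ on }B,\\ K(x_i,y_j)&<\alpha+2/j\quad(i\le j),&\qquad K(\cdot,y_j)&<\alpha+2\omega+1\ \text{ on }A.\end{aligned}$$

The double sequence $K(x_i,y_j)$ is thus bounded.

Now $P$ depends only on $y$, and $Q$ only on $x$. Hence $(K-E)(x_i,y_j)=(p_i,q_j)$ for certain vectors $p_i,q_j\in R^{r+2}$. Replace each $p_i$ by its projection on the span of the $q_j$, and then each $q_j$ by its projection on the span of the new $p_i$. The inner products are unchanged and bounded, so both new sequences of vectors are bounded.

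Pass to subsequences along which $p_i$ and $q_j$ converge and the iterated limits of $E(x_i,y_j)$ exist. The two iterated limits of $(p_i,q_j)$ agree. Therefore

$$\beta-\alpha\le\lim_j\lim_iK(x_i,y_j)-\lim_i\lim_jK(x_i,y_j)\le\Delta(E).\qquad∎$$

## 5. Minimax theorem.

Three lines of earlier work are close to the theorem below.

The first is the recession theory of [12] and [13, § 37]. McLinden [10] gave a further criterion for the set of saddle-points to be non-empty and compact. Perchet and Vigeral [11] dispensed with semi-continuity when the function and one of the sets are bounded. Bonenti and Martínez-Legaz [2] and Lara [9] characterized the existence of a saddle-value by special asymptotic directions, which must then be determined for the function at hand.

The second concerns Lagrangians, which are affine in one variable. Rockafellar [14] showed that a feasible program with faithfully convex data has no duality gap. Kummer [8] and Tseng [16] treated weakly analytic data. These results cover some programs which ours does not, but they do not treat functions that are non-linear in both variables.

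The third consists of the minimax theorems of Simons [15] and De Wilde [4], which descend from Grothendieck's double limit condition [6]. They hold in far more general spaces, but the condition is imposed on the whole function. Here it concerns only the remainder $E$.

Parts (a) and (b) below are the first two assertions of [12, Theorem 8], taken modulo subspaces. The essential new assertion is (c).

**Theorem 2.** *Let $\{A,B,K\}$ be a global saddle-element on $R^m\times R^n$, and let $S$ and $T$ be subspaces of $R^m$ and $R^n$.*

(a) *If* (I$_S$) *holds, then*
$$\max_{z\in\pi A}\ \inf_{y\in B}\ \sup_{x\in A_z}K(x,y)=\beta<+\infty.$$

(b) *If* (II$_T$) *holds, then*
$$-\infty<\alpha=\min_{w\in\rho B}\ \sup_{x\in A}\ \inf_{y\in B_w}K(x,y).$$

(c) *If* (I$_S$), (II$_T$) *and* (III) *hold, then $\alpha$ and $\beta$ are finite and*
$$0\le\beta-\alpha\le\Delta(E)\le\sup E-\inf E.$$
*If in addition $\Delta(E)=0$, then*
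$$\sup_{x\in A}\inf_{y\in B}K(x,y)=\inf_{y\in B}\sup_{x\in A}K(x,y).$$

**Proof.** Parts (a) and (b) are Lemma 2(b) and its counterpart. Under the hypotheses of (c) they give $-\infty<\alpha\le\beta<+\infty$. Let $z$ and $w$ attain the extrema in (a) and (b), and choose $x_0,y_0$ as in (4.1). Put

$$A'=A\cap\pi^{-1}[z,\pi x_0],\qquad B'=B\cap\rho^{-1}[w,\rho y_0].$$

By Lemma 1(a), $\{A',B',K\}$ satisfies the hypotheses of Theorem 1. Moreover

$$\beta(A',B')\ge\beta(A_z,B)=\beta,\qquad\alpha(A',B')\le\alpha(A,B_w)=\alpha.$$

Hence $\beta-\alpha\le\Delta(E)$. The last bound is evident. ∎

The functions of the form (1.1) with $E=0$ make up a linear space. By (c), a global saddle-element satisfying (I$_S$) and (II$_T$) has $\beta-\alpha$ at most twice the uniform distance from $K$ to that space. No saddle-point can be promised, as $K(x,y)=e^y-e^x$ shows.

The choice $S=R^m$, $T=R^n$ removes the recession conditions altogether.

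**Corollary 1.** *Let $\{A,B,K\}$ be a global saddle-element with*
$$K(x,y)=a(x)+b(y)+\sum_{i=1}^rf_i(x)g_i(y),$$
*where $a$ and $b$ are arbitrary and the $f_i$ and $g_i$ are real-analytic on $R^m$ and $R^n$. If $\alpha>-\infty$ and $\beta<+\infty$, then $\alpha=\beta$.*

We next turn to closed saddle-elements in the sense of [12]. The function $K'$ constructed below is the Moreau–Yosida regularization of $K$ (cf. [1]).

**Corollary 2.** *To each closed saddle-element $\{A,B,K\}$ there corresponds a global saddle-element $\{R^m,R^n,K'\}$ with the same $\alpha$ and $\beta$. The estimate* (1.2) *holds for $K$ whenever $K'$ satisfies* (I$_S$), (II$_T$) *and* (III). *For $S=\{0\}$ and $T=\{0\}$, Theorem 2 applied to $K'$ gives all of* [12, Theorem 8] *for $K$.*

**Proof.** Regard $K$ as a closed proper saddle-function [12, Theorem 3]. Let $\underline L$ and $\bar L$ be its conjugates, with effective domain $C\times D$. By [12, Theorems 5 and 7 and (7.3)]:

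- $\alpha=-\bar L(0,0)$ and $\beta=-\underline L(0,0)$;
- the outer extrema defining $\alpha$ and $\beta$ are attained exactly on $\partial_1\bar L(0,0)$ and $\partial_2\underline L(0,0)$;
- (I) and (II) mean that $0$ is an interior point of $C$ and of $D$, respectively.

Addition of $\chi(u,v)=\frac12(|v|^2-|u|^2)$ commutes with closure in either variable. By [12, Theorems 1(b) and 4], $\underline L+\chi$ and $\bar L+\chi$ are therefore the conjugates of a closed saddle-function $K'$, and $K'$ is in turn a conjugate of each of them.

For $u\in\operatorname{ri}C$, the convex function $\underline L(u,\cdot)$ has an affine minorant. Hence

$$K'(x,y)\le\sup_v\{(x,u)+(y,v)-\underline L(u,v)-\chi(u,v)\}<+\infty.$$

Similarly $K'>-\infty$, so $\{R^m,R^n,K'\}$ is global.

Adding $\chi$ changes neither $C$ and $D$ nor the values and subgradients at the origin. Thus $K$ and $K'$ agree in all three respects listed. For zero subspaces, (I$_S$) and (II$_T$) are (I) and (II), and parts (a) and (b) of Theorem 2 become (7.1) and (7.2) of [12]. Together these two formulas give a saddle-point. ∎

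**Example 1.** Write $x=\langle x_1,x_2,x_3\rangle$ and $y=\langle y_1,y_2,y_3\rangle$, and let

$$A=[0,\infty[\,\times R^k\times A_0,\qquad B=[0,\infty[\,\times R^l\times B_0,$$

where $A_0$ and $B_0$ are compact convex sets containing the origin. Let

$$K(x,y)=x_1\psi(y_2,y_3)-y_1\varphi(x_2,x_3)+P(x_3,y)+Q(x,y_3).$$

Here $\varphi$ and $\psi$ are non-negative, everywhere analytic convex functions vanishing at the origin. The functions $P\ge0$ and $Q\le0$ are any finite concave-convex functions with $P$ non-increasing in $y_1$ and $Q$ non-decreasing in $x_1$.

Both (I) and (II) fail, and $K$ need be neither smooth nor affine in any variable. But $K(0,\cdot)$ is bounded below on $B$, and $K(\cdot,0)$ is bounded above on $A$. Theorem 2 applies with $S=\{x_3=0\}$, $T=\{y_3=0\}$, $r=2$ and $E=0$. Hence $K$ has a saddle-value.

**Example 2.** The estimate in (c) is sharp. The function $u^v$ on the unit square determines a class of closed saddle-elements whose values at the origin fill $[0,1]$; see [12, § 1]. Its conjugate

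$$K(x,y)=\inf_{0\le u\le1}\ \sup_{0\le v\le1}\{xu+yv-u^v\}$$

is finite and concave-convex on $R\times R$, with $\alpha=-1$ and $\beta=0$ by [12, Theorem 4]. Since $0\le u^v\le1$,

$$K(x,y)=\max\{y,0\}+\min\{x,0\}+E(x,y),\qquad-1\le E\le0.$$

With $S=T=R$, we get $\beta-\alpha=\Delta(E)=\sup E-\inf E=1$.

This $K$ is Lipschitzian. Its convolution with a narrow Gaussian kernel is thus real-analytic, concave-convex and uniformly close to $K$, and so has finite saddle-values $\alpha<\beta$. Hence analyticity of $K$ cannot replace the finite sum in Corollary 1.

**Example 3.** Three other hypotheses of Corollary 1 are also needed.

*Analyticity.* Take $A=[0,\infty[$, $B=R^2$ and $K=e^{y_1}+x(|y|-y_2)$, the Lagrangian of Duffin's well-known program. Then $\alpha=0$ and $\beta=1$.

*Absence of asymptotes.* Take $A=R$ and $K=xy_1+y_3$, with
$$B=\{y\in R^3\mid y_1\ge0,\ y_2\ge0,\ y_3\ge e^{-\sqrt{y_1y_2}}\},$$
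the epigraph of another familiar source of duality gaps. Again $\alpha=0$ and $\beta=1$.

*Finiteness.* Take $A=R$, $B=[0,\infty[$ and $K=-ye^{-x}$. Then $\alpha=-\infty$ and $\beta=0$.
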